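# SkipSplit: The Exact Value of Skipping Aggregation in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical heterogeneity forces federated methods to aggregate often. FedSkip and related methods aggregate less often by passing each model through $\Delta$ clients in between, but it has not been known how much this can save. We determine the answer exactly for smooth, strongly convex losses. Suppose that there are $N$ clients, the condition number is $\kappa$, and each model visits at most $\Delta$ distinct clients between aggregations. Then the best worst-case factor by which a randomized first-order method can shrink the error per aggregation is

$$\rho=\frac{\kappa-1}{\kappa+1+2\sqrt{\kappa\Delta(N-1)/(N-\Delta)}}.$$

A new method, SkipSplit, attains this factor at every horizon. A variant that uses FedSkip's random shuffles needs the optimal number of aggregations up to a constant. We also remove the oracle assumption: up to a constant, the lower bound holds for arbitrary protocols, even with messages exponentially long in the dimension.

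## I. Introduction

Federated learning [1] trains one model on data that stay with their owners. When the clients' data differ, locally trained models drift apart and must be merged repeatedly. Each merge, or aggregation, is a global step that all participants wait for.

Most remedies change the local objective [2]–[5]. Fan et al. [6] proposed another. Their method FedSkip aggregates once every $\Delta$ rounds and shuffles the models among clients in the other rounds. They count aggregations separately from rounds and report large savings, such as 19 aggregations against 800 for FedAvg in one CIFAR-100 experiment.

However, the constant in their convergence bound grows with $\Delta$, so the bound does not explain these savings. It also leaves open what the best method with this communication pattern could achieve.

We answer this question for smooth, strongly convex clients, the function class analyzed in [6]. Theorem 1 gives the minimax error after any number of aggregations, with no unspecified constant. Theorem 2 attains the optimal order on FedSkip's own schedule. Together they show that, for $\Delta\le\min(\kappa,N/2)$, skipping divides the necessary number of aggregations by $\Theta(\sqrt\Delta)$ and multiplies the necessary number of rounds by $\Theta(\sqrt\Delta)$. Theorem 3 extends the lower bound to clients that know their losses completely and may send arbitrary bit strings.

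Section II reviews earlier work. Section III presents the model and the algorithms, and Section IV states the results. Section V concludes. All proofs are in the Appendix.

## II. Related Work

### A. Federated Learning

Besides FedSkip, several methods let a model meet many clients before a global merge. They include daisy-chaining [7], sequential training [8] and hierarchical SGD with random groups [9]. These works analyze particular update rules. We optimize over all update rules.

### B. Statistical Heterogeneity

FedProx [2] adds a proximal term, while SCAFFOLD [3] and FedDyn [4] add linear corrections. FedSplit [5] applies Peaceman–Rachford splitting and contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per aggregation. SkipSplit reduces to this splitting when $\Delta=1$. Recent work sharpens the rates of Local SGD and SCAFFOLD when the clients' Hessians are similar [10], [11]. We make no similarity assumption.

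Our upper bounds borrow two ideas. The server step intersects two balls, as in geometric descent [12]. The analysis of the shuffled variant adapts that of Point-SAGA [13], and its order is the one suggested by accelerated variance reduction with epochs of length $\Delta$ [14].

### C. Lower Bounds

Arjevani and Shamir [15] prove multi-round lower bounds under a span assumption, and an assumption-free bound for one round. Other results count component queries [16] or treat intermittent communication with a stochastic oracle [17]. Drori and Taylor [18] obtain exact bounds for a single function.

We use the random rotations of [16] and smooth interpolation in the spirit of [18]. Theorem 3 combines round elimination [19], previously applied to linear programming in [20], with a counting idea from simultaneous-message complexity [21]. The new ingredient is a family of convex losses that stalls every small group of clients at once.

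## III. SkipSplit

### A. Preliminary

We minimize $F=\frac1N\sum_{k=1}^NF_k$ on $\mathbb R^d$, starting from the origin. Write $w^\star$ for the minimizer and $g_k^\star=\nabla F_k(w^\star)$. Each $F_k$ is $L$-smooth and $\mu$-strongly convex. We set

$$\kappa=L/\mu>1,\qquad K=\mu L,\qquad \bar L=(L+\mu)/2.$$

Fix $1\le\Delta<N$. A *pattern* $\mathcal H$ is a nonempty family of $\Delta$-element sets of clients, called *groups*, such that every client lies in equally many groups. The *complete pattern* contains all $\Delta$-element sets.

A *first-order method* runs for $A$ periods and may use shared randomness.

1. During a period, each group $S$ sees the record published so far. It adaptively queries values and gradients of $F_k$, $k\in S$, at arbitrary points. It does not see the current work of other groups.
2. The period ends with an *aggregation*, which adds all queries and answers to the record.

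The output $\hat w$ is any function of the final record and the shared randomness. The query budget may be any finite number that does not depend on $d$.

FedSkip with period $\Delta$ fits the complete pattern, because each route lies within a group. Choosing routes after inspecting the models adds no power, since all routes can be run and the unwanted ones discarded. If clients carry information from one model to another within a period, $\Delta$ must count all the clients on which a message depends.

For a group $S$, let $\bar x_S=\frac1\Delta\sum_{k\in S}x_k$. The *mixing parameter* $\sigma\in(0,1]$ of a pattern is the smallest number such that

$$\frac1{|\mathcal H|}\sum_{S\in\mathcal H}\|\bar x_S\|^2\le\frac{\sigma^2}N\sum_k\|x_k\|^2\qquad\text{whenever }\sum_kx_k=0. \tag{1}$$

For the complete pattern, the variance formula for sampling without replacement gives

$$\sigma^2=\frac{N-\Delta}{\Delta(N-1)}. \tag{2}$$

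The same value holds whenever every pair of clients lies in equally many groups. Finally, define

$$\rho(\sigma)=\frac{\kappa-1}{\kappa+1+2\sqrt\kappa/\sigma}. \tag{3}$$

### B. Motivation

On quadratic losses, routing can save a full factor of $\Delta$. Run $\Delta$ steps of accelerated gradient descent along each of the $N^\Delta$ routes, using one client's gradient per step. Gradients are affine, so the average of the results equals $\Delta$ exact steps on $F$.

This argument relies on errors cancelling across routes. Within one group, heterogeneity shrinks only by $\sigma\approx1/\sqrt\Delta$. If further progress requires an accurate model *before* the aggregation, later cancellation is of no help. The question is thus: *which of these two effects determines the value of skipping aggregation?*

We show that it is the second. In particular, the usual quadratic hard instances cannot give the right lower bound.

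### C. The Proposed Approach

SkipSplit maintains a model $w$ and estimates $h_k$ of $g_k^\star$, with $\sum_kh_k=0$. Each group solves a corrected proximal problem, passing its model among its members as often as needed.

> **Algorithm 1: SkipSplit**
>
> Set $\lambda=\sigma\sqrt K$, $\nu=1-\rho(\sigma)^2$, $w=0$ and $h_k=0$. Repeat $A$ times:
>
> ▷ *in each group $S$*
>
> $$w_S=\arg\min_x\ \frac1\Delta\sum_{k\in S}\big(F_k(x)-\langle h_k,x\rangle\big)+\frac\lambda2\|x-w\|^2.$$
>
> ▷ *at the aggregation*
>
> Let $G_k$ be the mean of $\nabla F_k(w_S)-\bar Lw_S$ over $S\ni k$. Let $\bar G$ be the mean of the $G_k$, and $\bar w$ the mean of the $w_S$. Update
>
> $$h_k\leftarrow(1-\nu)h_k+\nu(G_k-\bar G),\qquad w\leftarrow w+\nu\Big(1+\frac{\bar L\lambda}K\Big)(\bar w-w).$$

The second algorithm keeps FedSkip's schedule: there are $N$ models, a period has $\Delta$ rounds, and each client handles one model per round.

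> **Algorithm 2: Shuffled SkipSplit**
>
> Set $\omega=\sqrt{K\Delta}/\bar L$, $\lambda_j=\sqrt{K(\Delta+(j-1)\omega)}$, $w=0$ and $h_k=0$. Repeat $A$ times:
>
> Make $N$ copies of $w$.
>
> ▷ *in rounds $j=1,\dots,\Delta$*
>
> Assign the models to clients by a fresh uniform permutation. Client $k$ replaces the model $x$ that it receives by
>
> $$x^+=\arg\min_y\ F_k(y)-\langle h_k,y\rangle+\frac{\lambda_j}2\|y-x\|^2.$$
>
> ▷ *at the aggregation*
>
> Let $w$ be the mean of the $N$ models. Let $G_k$ be the mean of the $\Delta$ gradients $\nabla F_k(x^+)$ at client $k$, and set $h_k=G_k-\bar G$.

## IV. Theoretical Analysis

### A. Notation and Assumptions

Define the joint error

$$\Psi(w,h)=\|w-w^\star\|^2+\frac1{KN}\sum_k\|h_k-g_k^\star\|^2.$$

**Assumption 1 (Smoothness and strong convexity).** Every $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Initial error).** $\Psi(0,0)\le B^2$.

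In terms of the non-IID degree $\Gamma=F(w^\star)-\frac1N\sum_k\min F_k$ used in [6], smoothness shows that $B^2=\|w^\star\|^2+2\Gamma/\mu$ is a valid choice.

Let $\mathcal E_A(\mathcal H)$ be the infimum, over first-order methods with $A$ aggregations, of the supremum of $\mathbb E\|\hat w-w^\star\|$ over all dimensions and all instances satisfying both assumptions.

A pattern is *symmetric* if the client permutations that preserve it act transitively on the pairs $(k,S)$ with $k\in S\in\mathcal H$. The complete pattern is symmetric, as is any partition into equal clusters.

### B. Convergence Analysis

**Theorem 1 (Exact minimax error).** *Let Assumptions 1 and 2 hold. For every pattern, Algorithm 1 satisfies $\Psi\le\rho(\sigma)^{2A}B^2$ after $A$ aggregations. For every symmetric pattern and every $A\ge1$,*

$$\mathcal E_A(\mathcal H)=\rho(\sigma)^A\,B.$$

By (2), this gives the formula in the abstract. In the hard instance, $w^\star$ is a sum of orthogonal pieces. Each client can extract a noisy copy of the current piece, and an aggregation recovers that piece exactly. The next piece affects the losses only at points that no group can locate from its own copies.

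**Theorem 2 (FedSkip's schedule).** *Under Assumptions 1 and 2, after $A$ aggregations and $\Delta A$ rounds, Algorithm 2 satisfies*

$$\mathbb E\Psi\le\left(\frac{\kappa+1}{\kappa+1+2\sqrt{\kappa\Delta}}\right)^{A}B^2.$$

A real client knows its loss and need not access it through an oracle. We therefore also consider *$b$-bit protocols*. In each period, every $\Delta$-element group holds a separate conversation of at most $b$ bits. A speaker may use its entire loss function, private and shared randomness, the published record, and that conversation so far. An aggregation publishes all conversations. Computation is unrestricted.

**Theorem 3 (Arbitrary protocols).** *Suppose that $2\Delta$ divides $N$, and let*

$$\tilde\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad\text{if }\Delta=1,\qquad\tilde\rho=\frac{\kappa-1}{\kappa+1+4\sqrt{\kappa\Delta}}\quad\text{if }\Delta\ge2.$$

*For every $r\in(0,\tilde\rho)$ there is a constant $C=C(\kappa,\Delta,r)$ with the following property. If $A,b\ge1$ and $d\ge CA^2\log(2ANb)$, then every $b$-bit protocol with $A$ aggregations has*

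$$\mathbb E\|\hat w-w^\star\|\ge\tfrac12\,r^AB$$

*on some instance satisfying Assumptions 1 and 2.*

For fixed $A$ and $N$, the theorem permits $b=e^{\Omega(d)}$. With $\Delta=1$ and $N$ even, it shows that FedSplit's contraction factor is optimal without any span or oracle assumption.

### C. Complexity Analysis

Let $\kappa\ge2$, $\Delta\le N/2$ and $\epsilon\le B/2$. By (2), the complete pattern has $\Delta\le\sigma^{-2}\le2\Delta$. Theorems 1 and 2 therefore show that

$$A=\Theta\left(1+\frac{\log(B/\epsilon)}{\log\big(1+\sqrt{\Delta/\kappa}\big)}\right)$$

aggregations are necessary and sufficient for error $\epsilon$. This holds both for the complete pattern and for FedSkip's schedule. On that schedule the number of rounds is $R=\Delta A$. For $\Delta\le\kappa$, we obtain

$$A\asymp\sqrt{\kappa/\Delta}\,\log\frac B\epsilon,\qquad R\asymp\sqrt{\kappa\Delta}\,\log\frac B\epsilon,\qquad AR\asymp\kappa\log^2\frac B\epsilon.$$

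The choice of groups matters. A fixed partition into clusters has $\sigma=1$, so its minimax error is exactly that of using no routing at all. In contrast, random shuffling needs only $2+o(1)$ times the optimal number of aggregations at high accuracy, as $\kappa$ and $N/\Delta$ grow.

Algorithm 2 needs no client memory. The server can store $h_k$, send $x+h_k/\lambda_j$ as the center of an ordinary proximal step, and recover $\nabla F_k(x^+)=h_k+\lambda_j(x-x^+)$ from the reply. Each message is then one model.

## V. Conclusion

We determined the exact minimax error of smooth, strongly convex federated optimization when groups of $\Delta$ clients cooperate between aggregations. Over a wide range of $\Delta$, routing trades aggregations for rounds while leaving their product unchanged up to constants.

Our results treat local computation as free and do not address nonconvex training. Two constants remain open: the exact rate when a model makes only $\Delta$ hops per period, and the exact rate for arbitrary protocols when $\Delta\ge2$.

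## Appendix

### A. Additional notations

Given $\sigma\in(0,1]$, write $\rho=\rho(\sigma)$, $\nu=1-\rho^2$ and $\lambda=\sigma\sqrt K$. Define $M$, $\phi$ and $\beta\in(\mu,L)$ by

$$M=(\lambda+\mu)(\lambda+L),\qquad\phi(x)=(x-\mu)(L-x),\qquad\frac2{\lambda+\beta}=\frac1{\lambda+\mu}+\frac1{\lambda+L}.$$

Both lower bounds use the following amplitudes. Given $r\in(0,1)$ and $s>0$, put $P=K+s\beta^2$ and

$$T_t=KB^2r^{2t},\qquad a_t=\sqrt{\frac{T_{t-1}-T_t}P}\quad(1\le t\le A),\qquad a_{A+1}=Br^A.$$

Then

$$P\sum_{j=t+1}^Aa_j^2+Ka_{A+1}^2=T_t\quad(0\le t\le A),\qquad a_t^2=\frac{1-r^2}{r^2}\,\frac{T_t}P\quad(1\le t\le A). \tag{4}$$

For a nonempty compact convex set $C$, define

$$F_C(w)=\frac\mu2\|w\|^2+\frac{\operatorname{dist}\big((L-\mu)w,\,C\big)^2}{2(L-\mu)}.$$

Half the squared distance to $C$ is convex and $1$-smooth. Hence $F_C$ satisfies Assumption 1, and $\nabla F_C(w)=Lw-\operatorname{proj}_C((L-\mu)w)$.

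### B. Proof of Theorem 1

We use five lemmas. The first is standard, the next two are short, and the last two are proved in Appendices C and D.

**Lemma 1** ([22, Theorem 2.1.12]). *If $f$ is $L$-smooth and $\mu$-strongly convex, $e=x-y$ and $\gamma=\nabla f(x)-\nabla f(y)$, then $2\bar L\langle\gamma,e\rangle\ge\|\gamma\|^2+K\|e\|^2$.*

**Lemma 2 (Parameter identities).** *We have $\beta\ge\lambda$ and*

$$\nu K\Big(1+\frac{\bar L\lambda}K\Big)^2=M,\qquad\frac{\rho^2}\nu=\frac{\sigma^2(L-\mu)^2}{4M}=\frac{\phi(\beta)}{K(1+\beta/\lambda)^2}.$$

*Proof.* Let $D=L+\mu+2\sqrt K/\sigma$, so that $\rho=(L-\mu)/D$. Expanding gives $D^2-(L-\mu)^2=4M/\sigma^2$, and hence $\nu=4M/(\sigma D)^2$. Since $\sigma D/2=\sqrt K(1+\bar L\lambda/K)$, the first two equalities follow. For the third, multiply

$$\frac{L-\beta}{\lambda+\beta}=\frac{L-\mu}{2(\lambda+\mu)}\qquad\text{and}\qquad\frac{\beta-\mu}{\lambda+\beta}=\frac{L-\mu}{2(\lambda+L)},$$

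and use $\sigma^2=\lambda^2/K$. Finally, $\beta\ge\lambda$ is equivalent to $\frac\lambda{\lambda+\mu}+\frac\lambda{\lambda+L}\le1$, that is, to $\lambda^2\le K$. ∎

**Lemma 3 (Planting a gradient).** *Suppose that $p=Lw-g\in C$ and that $\langle g-\mu w,\,p-p'\rangle\ge-\varepsilon$ for all $p'\in C$. Then $\|\nabla F_C(w)-g\|^2\le\varepsilon$.*

*Proof.* Let $v=g-\mu w$, and let $p'$ be the projection of $(L-\mu)w=p+v$ onto $C$. Then $\nabla F_C(w)-g=p-p'$. The projection inequality $\langle p+v-p',p-p'\rangle\le0$ gives $\|p-p'\|^2\le\varepsilon$. ∎

**Lemma 4 (One period).** *Each period of Algorithm 1 multiplies $\Psi$ by at most $\rho^2$.*

**Lemma 5 (Hard instance).** *Let $\mathcal H$ be symmetric. For every query budget and every $\varepsilon>0$, there is a distribution over instances satisfying Assumption 1 and $\Psi(0,0)\le B^2+\varepsilon$ on which every first-order method with that budget has $\mathbb E\|\hat w-w^\star\|\ge\rho^AB-\varepsilon$.*

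Lemma 4 gives the first claim of Theorem 1. To implement Algorithm 1 with finitely many queries, solve each group problem by gradient descent. These problems have condition number at most $\kappa$, all iterates are bounded independently of $d$, and the updates are Lipschitz. The added error therefore tends to zero uniformly as the budget grows. Thus $\mathcal E_A\le\rho^AB$.

Applying Lemma 5 with any radius smaller than $B$ and with $\varepsilon\to0$ gives the reverse inequality. ∎

### C. Proof of Lemma 4

Draw $S$ uniformly from $\mathcal H$ and $k$ uniformly from $S$, so that $k$ is a uniform client. Put

$$X=w_S-w,\qquad Y=\nabla F_k(w_S)-h_k.$$

Optimality of $w_S$ gives $Y=-\lambda X+Z$ with $\mathbb E[Z\mid S]=0$. Consequently,

$$W:=\mathbb E\big[\|Y\|^2+K\|X\|^2-2\bar L\langle X,Y\rangle\big]=\mathbb E\|Z\|^2+M\,\mathbb E\|X\|^2. \tag{5}$$

On tuples $x=(x_0,x_1,\dots,x_N)$, use the inner product $\langle x,x'\rangle_*=K\langle x_0,x_0'\rangle+\mathbb E\langle x_k,x_k'\rangle$. Let $e_0=w^\star-w$ and $e_k=g_k^\star-h_k$. Then $\|e\|_*^2=K\Psi$ and $\mathbb Ee_k=0$. The aggregation replaces $e$ by $e-\nu\delta$, where

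$$\delta_0=\mathbb E\Big[X-\frac{\bar L}KY\Big],\qquad\delta_k=\mathbb E[Y-\bar LX\mid k]-\mathbb E[Y-\bar LX].$$

Lemma 1, applied to $F_k$ at $w_S$ and $w^\star$, gives

$$\|Y-e_k\|^2+K\|X-e_0\|^2-2\bar L\langle Y-e_k,X-e_0\rangle\le0.$$

Take expectations and use $\mathbb Ee_k=0$. The result is $2\langle e,\delta\rangle_*\ge W+\|e\|_*^2$. Hence

$$\|e-\nu\delta\|_*^2\le\rho^2\|e\|_*^2-\nu\big(W-\nu\|\delta\|_*^2\big),$$

and it remains to show that $\nu\|\delta\|_*^2\le W$.

Since $\delta_0=(1+\bar L\lambda/K)\mathbb EX$, Lemma 2 gives

$$\nu K\|\delta_0\|^2=M\|\mathbb EX\|^2. \tag{6}$$

Let $\tilde X=X-\mathbb EX$. By the definition of $\delta_k$, and because $\tilde X$ depends only on $S$ while $\mathbb E[Z\mid S]=0$,

$$\mathbb E\|\delta_k\|^2=\mathbb E\langle\delta_k-\bar\delta_S,Z\rangle-(\lambda+\bar L)\,\mathbb E\langle\bar\delta_S,\tilde X\rangle.$$

Cauchy–Schwarz yields

$$\big(\mathbb E\|\delta_k\|^2\big)^2\le\Big(\mathbb E\|\delta_k-\bar\delta_S\|^2+\frac{(\lambda+\bar L)^2}M\mathbb E\|\bar\delta_S\|^2\Big)\Big(\mathbb E\|Z\|^2+M\,\mathbb E\|\tilde X\|^2\Big).$$

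Now $(\lambda+\bar L)^2=M+(L-\mu)^2/4$. By (1) and Lemma 2, the first factor is

$$\mathbb E\|\delta_k\|^2+\frac{(L-\mu)^2}{4M}\mathbb E\|\bar\delta_S\|^2\le\Big(1+\frac{\rho^2}\nu\Big)\mathbb E\|\delta_k\|^2=\frac{\mathbb E\|\delta_k\|^2}\nu.$$

Thus $\nu\,\mathbb E\|\delta_k\|^2\le\mathbb E\|Z\|^2+M\,\mathbb E\|\tilde X\|^2$. Adding (6) and comparing with (5) completes the proof. ∎

### D. Proof of Lemma 5

Take $r=\rho$, $s=K/(\lambda\beta)$ and $\theta=\lambda/(\lambda+\beta)$. Then $P=K(1+\beta/\lambda)$, so Lemma 2 and (4) give

$$\theta\,\phi(\beta)\,a_t^2=T_t\qquad(1\le t\le A). \tag{7}$$

We will choose a small $\xi>0$, then a large integer $n$, and then a larger $d$. Implicit constants do not depend on $\xi$, $n$ or $d$.

*Step 1: noisy copies.* Let $\Pi$ be the orthogonal projector onto the eigenspace of mean-zero vectors in $\mathbb R^N$ that attain equality in (1). Let $z_1,\dots,z_N$ be its columns, multiplied by a common scalar. They sum to zero and attain equality in (1). By symmetry, $\|z_k\|$ is constant, and so is $\langle z_k,\bar z_S\rangle$ for $k\in S$. We can therefore arrange that

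$$\|z_k\|^2=s,\qquad\langle z_k,\bar z_S\rangle=s\sigma^2=\lambda/\beta\quad(k\in S).$$

Choose orthogonal $n$-dimensional subspaces $U_1,\dots,U_{A+1}$ of $\mathbb R^d$. In $U_t$, place a unit vector $u_t$ and an isometric copy $(z_{t,k})_k$ of $(z_k)_k$ orthogonal to $u_t$. Apply a uniformly random orthogonal transformation to the whole configuration.

Set $y_{t,k}=u_t+z_{t,k}$ and $\hat u_{t,S}=(1-\theta)\bar y_{t,S}$. For $k\in S$,

$$\langle\hat u_{t,S},y_{t,k}\rangle=1=\langle u_t,y_{t,k}\rangle,\qquad\|\hat u_{t,S}\|^2=\langle\hat u_{t,S},u_t\rangle=1-\theta. \tag{8}$$

In particular, $\hat u_{t,S}$ is the projection of $u_t$ onto the span of $\{y_{t,k}:k\in S\}$.

*Step 2: the losses.* Define

$$w^\circ=\sum_{t=1}^{A+1}a_tu_t,\qquad g_k=-\beta\sum_{t=1}^Aa_tz_{t,k},\qquad p_k=Lw^\circ-g_k.$$

For $t\le A$ and $u\in U_t$, put

$$p_{t,k}(u)=\sum_{j<t}a_j(Lu_j+\beta z_{j,k})+a_t\big((L-\beta)u+\beta y_{t,k}\big).$$

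With $\mathbb B$ the closed unit ball of $\mathbb R^d$, let

$$\tilde D_{t,k}=\big\{p_{t,k}(u):u\in U_t,\ \langle u,y_{t,k}\rangle=1,\ \|u\|^2\le1-\theta\big\}+(A+1-t)\,\xi\,\mathbb B.$$

Define $D_{t,k}$ in the same way, with the additional constraint

$$\langle u,u_t\rangle\le1-\theta+\xi. \tag{9}$$

By (8), these sets are nonempty. Let $D_{A+1,k}=\{p_k\}$, let $C_k$ be the convex hull of $D_{1,k},\dots,D_{A+1,k}$, and set $F_k=F_{C_k}$.

*Step 3: the minimizer.* The component of $g_k-\mu w^\circ$ in $U_t$ is $a_t((\beta-\mu)u_t-\beta y_{t,k})$ for $t\le A$. For every $u$ allowed in $D_{t,k}$, equations (4), (7) and (9) therefore give

$$\langle g_k-\mu w^\circ,\,p_k-p_{t,k}(u)\rangle=\phi(\beta)a_t^2\big(1-\langle u,u_t\rangle\big)-T_t\ge-O(\xi).$$

Adding the small balls and taking convex combinations preserves a bound of $-O(\xi)$. Lemma 3 then gives $\|\nabla F_k(w^\circ)-g_k\|=O(\sqrt\xi)$. Since $\sum_kg_k=0$, strong convexity and smoothness yield

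$$\|w^\star-w^\circ\|=O(\sqrt\xi),\qquad\Psi(0,0)=T_0/K+O(\sqrt\xi)=B^2+O(\sqrt\xi). \tag{10}$$

*Step 4: an idealized run.* Let $C_k^t$ be the convex hull of $D_{1,k},\dots,D_{t-1,k},\tilde D_{t,k}$. Consider the run in which queries to client $k$ in period $t$ are answered using $F_{C_k^t}$.

Let $\mathcal G_{t,S}$ be generated by the method's randomness, the subspaces $U_1,\dots,U_t$, all the chosen vectors of levels below $t$, and $\{y_{t,k}:k\in S\}$. By induction, everything that group $S$ sees in period $t$ of this run is $\mathcal G_{t,S}$-measurable. Define the hidden subspace

$$H=\operatorname{span}(u_t-\hat u_{t,S})\oplus U_{t+1}\oplus\dots\oplus U_{A+1}.$$

Given $\mathcal G_{t,S}$, its first summand is a uniform line in a subspace of dimension at least $n-N$. The remaining summands form a uniform subspace of dimension at most $An$ in a space of dimension at least $d-An$. Thus every $\mathcal G_{t,S}$-measurable vector $x$ satisfies

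$$\mathbb E\big[\|\operatorname{proj}_Hx\|^2\mid\mathcal G_{t,S}\big]\le\Big(\frac1{n-N}+\frac{An}{d-An}\Big)\|x\|^2. \tag{11}$$

Consider a query $w$ to $k\in S$. Let $p$ be the projection of $(L-\mu)w$ onto $C_k^t$, and let $v=(L-\mu)w-p$. Write $p$ as a convex combination of one point from each set defining $C_k^t$, and let $u$ be the parameter of the point from $\tilde D_{t,k}$. We make this choice $\mathcal G_{t,S}$-measurably.

Every $p'\in D_{j,k}$ with $j>t$ can be written as

$$p'=p_{t,k}(\hat u_{t,S})+x+x',\qquad x\in H,\quad\|x\|\le C_0,\quad\|x'\|\le(A-t)\xi, \tag{12}$$

for a constant $C_0$. Take $n$ and then $d$ large. By (11), Markov's inequality and a union bound, with probability at least $1-\xi$ every query of the idealized run satisfies

$$\|\operatorname{proj}_Hu\|\le\xi,\qquad C_0\|\operatorname{proj}_Hv\|\le\xi\|v\|. \tag{13}$$

*Step 5: the two runs agree.* Assume (13). Cauchy–Schwarz gives

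$$\langle u,u_t\rangle\le\langle u,\hat u_{t,S}\rangle+\xi\le1-\theta+\xi.$$

Hence $u$ satisfies (9), and $p\in C_k$.

For $p'\in D_{j,k}$ with $j\le t$, we have $\langle v,p'\rangle\le\langle v,p\rangle$ because $p'\in C_k^t$. For $j>t$, (12) and (13) give

$$\langle v,p'\rangle\le\langle v,p_{t,k}(\hat u_{t,S})\rangle+(A+1-t)\xi\|v\|\le\langle v,p\rangle.$$

The last inequality holds because $\tilde D_{t,k}$ contains the ball of radius $(A+1-t)\xi$ around $p_{t,k}(\hat u_{t,S})$.

It follows that $p$ is also the projection onto $C_k$, so the idealized value and gradient are the true ones. By induction on the queries, the two runs coincide.

*Step 6: the error.* The idealized output is unchanged when $u_{A+1}$ is negated, and this negation preserves the distribution. The two corresponding values of $w^\circ$ are at distance $2a_{A+1}$. The triangle inequality therefore shows that, in the idealized run,

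$$\mathbb E\min\{2a_{A+1},\|\hat w-w^\circ\|\}\ge a_{A+1}.$$

By Step 5 and (10), the true run has expected error at least $(1-2\xi)\rho^AB-O(\sqrt\xi)$. Taking $\xi$ small completes the proof. ∎

### E. Proof of Theorem 2

Condition on $(w,h)$ at the start of a period, and let $V=\frac1N\sum_k\|h_k-g_k^\star\|^2$. Follow one model $x_0=w,x_1,\dots,x_\Delta$ through clients $k_1,\dots,k_\Delta$. Put $e_j=x_j-w^\star$ and $\gamma_j=\nabla F_{k_j}(x_j)-g_{k_j}^\star$. The optimality condition in round $j$ is

$$\lambda_je_j+\gamma_j=\lambda_je_{j-1}+(h_{k_j}-g_{k_j}^\star).$$

The client $k_j$ is uniform and independent of $e_{j-1}$, so the last term has conditional mean zero. Take squared norms, and apply Lemma 1 together with $\lambda_j/\bar L\ge\omega$. This gives

$$(\lambda_j^2+K\omega)\,\mathbb E\|e_j\|^2+(1+\omega)\,\mathbb E\|\gamma_j\|^2\le\lambda_j^2\,\mathbb E\|e_{j-1}\|^2+V.$$

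We have $\lambda_j^2+K\omega=\lambda_{j+1}^2$, $\lambda_1^2=K\Delta$ and $\lambda_{\Delta+1}^2=K\Delta(1+\omega)$. Summing over $j$ and dividing by $K\Delta$ yields

$$(1+\omega)\,\mathbb E\Big[\|e_\Delta\|^2+\frac1{K\Delta}\sum_{j=1}^\Delta\|\gamma_j\|^2\Big]\le\Psi(w,h).$$

Average this over the $N$ models. Every client is visited once per round, and centering a family of vectors cannot increase its mean squared norm. Jensen's inequality therefore bounds the new $\Psi$ by the average of the brackets. So each period divides $\mathbb E\Psi$ by at least $1+\omega=1+2\sqrt{\kappa\Delta}/(\kappa+1)$. ∎

### F. Proof of Theorem 3

Let $m=2\Delta$ and $q_0=16A^2N^{\Delta+2}b$, and choose a prime $q\in[q_0,2q_0]$. Let $\mathcal C\subseteq\mathbb F_q^m$ consist of the evaluations of polynomials of degree at most $\Delta$ at $m$ distinct points. It has $q^{\Delta+1}$ words, and distinct words agree in at most $\Delta$ positions. Assign client $k$ a position $\ell(k)$, using each position equally often.

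Consider the depth-$A$ tree in which the children of each internal node are indexed by $\mathcal C$. A *table* assigns an element of $\mathbb F_q$ to each internal node and a sign to each leaf. A leaf $\pi=(c_1,\dots,c_A)$ *fits* client $k$ if, for every $t$, its table has the entry $c_t(\ell(k))$ at the node $(c_1,\dots,c_{t-1})$.

The distribution $\mathcal D_A$ first draws a uniform leaf $\pi^\star$ and an independent uniform sign $\varsigma$. It then draws the clients' tables independently and uniformly, subject to $\pi^\star$ fitting every client and carrying the sign $\varsigma$ in every table. Each individual table is uniformly distributed.

**Lemma 6 (The sign stays hidden).** *Run a $b$-bit protocol with $A$ aggregations on tables drawn from $\mathcal D_A$. Every $\hat\varsigma\in[-1,1]$ computed from the record, the shared randomness and $\pi^\star$ satisfies*

$$\mathbb E[\hat\varsigma\varsigma]\le2AN\sqrt{N^\Delta b/q}.$$

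**Lemma 7 (Convex embedding).** *Under the hypotheses of Theorem 3, each client can construct a loss from its own table so that Assumptions 1 and 2 hold and*

$$\langle w^\star,e(\pi^\star)\rangle=\varsigma\,r^AB,$$

*where the $e(\pi)$ are fixed unit vectors.*

Run the given protocol on these losses, and let $\hat\varsigma$ be $\langle\hat w,e(\pi^\star)\rangle/(r^AB)$ clipped to $[-1,1]$. Then

$$\mathbb E\|\hat w-w^\star\|\ge r^AB\,\mathbb E|\hat\varsigma-\varsigma|=r^AB\,\big(1-\mathbb E[\hat\varsigma\varsigma]\big)\ge\tfrac12r^AB,$$

by Lemma 6 and the choice of $q$. Some instance attains this bound. ∎

### G. Proof of Lemma 6

We use induction on $A$ with $q$ fixed. For $A=0$, the estimate is independent of $\varsigma$.

For $A\ge1$, fix the shared randomness by averaging, and pad each conversation to $b$ bits. Let $c$ be the first word of $\pi^\star$ and $\mathcal M$ the record of the first period. Let $\mathcal T_k^{c'}$ be client $k$'s subtable below the child $c'$ of the root.

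Given $c$, the subtables $(\mathcal T_k^c)_k$, the rest of $\pi^\star$ and $\varsigma$ form an instance $J$ with law $\mathcal D_{A-1}$. All other subtables are independent and uniform. Let $\mathbb P_0$ be the modified law in which the subtables $\mathcal T_k^c$ are also independent and uniform.

*Step 1: little information under $\mathbb P_0$.* For each group and each of the $q^\Delta$ assignments of root entries to its members, list the conversation that would result from their actual subtables and private randomness. The full list $\mathcal L$ has at most $N^\Delta q^\Delta b$ bits. Under $\mathbb P_0$, the list and the subtables are jointly independent of $c$, and $(\mathcal L,c)$ determines $\mathcal M$. Since the subtables are independent,

$$I_{\mathbb P_0}(\mathcal M;\mathcal T_k^c\mid c)\le\frac1{q^{\Delta+1}}\sum_{c'}I_{\mathbb P_0}(\mathcal L;\mathcal T_k^{c'})\le\frac{N^\Delta b}q. \tag{14}$$

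*Step 2: return to the true law.* A given record $\mathcal M$ occurs exactly when every client would speak as that record prescribes. This event is an intersection $\bigcap_kE_k$, where $E_k$ concerns only client $k$'s table and private randomness. Define

$$\Lambda_k=\frac{\mathbb P_0(E_k\mid c,\mathcal T_k^c)}{\mathbb P_0(E_k\mid c)}.$$

Let $\mathbb P_1$ draw $(c,\mathcal M)$ from $\mathbb P_0$ and, independently, $J$ from $\mathcal D_{A-1}$. Given $(c,J)$, the clients' remaining data are independent. The true law of $(c,\mathcal M,J)$ therefore has density $\prod_k\Lambda_k$ with respect to $\mathbb P_1$.

Moreover, $\Lambda_k$ is the density of the $\mathbb P_0$-law of $(c,\mathcal M,\mathcal T_k^c)$ with respect to its $\mathbb P_1$-law. By Pinsker's inequality and (14), the total variation distance between the true law and $\mathbb P_1$ is

$$\mathbb E_1\Big(1-\prod_k\Lambda_k\Big)_+\le\sum_k\mathbb E_1(1-\Lambda_k)_+\le N\sqrt{N^\Delta b/q}. \tag{15}$$

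*Step 3: remove the first period.* Given an instance $J$ of depth $A-1$, use shared randomness to draw $(c,\mathcal M)$ from $\mathbb P_0$. Client $k$ takes its table as $\mathcal T_k^c$. It privately draws the rest of a depth-$A$ table and its private randomness, conditioned on $c$, $\mathcal T_k^c$ and $E_k$. It chooses arbitrarily if this condition has probability zero. The clients then run the remaining $A-1$ periods.

Given $(c,\mathcal M,J)$, these independent completions have the true conditional law, because each $E_k$ concerns one client. By (15), the value of $\mathbb E[\hat\varsigma\varsigma]$ changes by at most $2N\sqrt{N^\Delta b/q}$. The induction hypothesis completes the proof. ∎

### H. Proof of Lemma 7

Define $\lambda$ and $\beta$ using $\sigma=1$ if $\Delta=1$, and $\sigma=1/(2\sqrt\Delta)$ otherwise. Then $\rho(\sigma)=\tilde\rho$. Use the amplitudes of Appendix A with the given $r$ and with $s=m-1$.

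We claim that $2P\le K(1+\beta/\lambda)^2$. If $\Delta=1$, then $\beta=\lambda=\sqrt K$ and both sides equal $4K$. Otherwise $2P\le K(2+\beta^2/\lambda^2)$, and the claim follows from $\beta\ge\lambda$. Lemma 2, (4) and $r<\tilde\rho$ now give

$$\tfrac12\phi(\beta)a_t^2\ge(1+\eta)T_t\qquad(1\le t\le A), \tag{16}$$

for some $\eta=\eta(\kappa,\Delta,r)>0$.

Reserve an orthogonal block of coordinates for each pair $(t,\ell)$ with $t\le A$ and $\ell\le m$, and one final block. In block $(t,\ell)$, assign a unit vector to every label $(c_1,\dots,c_{t-1},\alpha)$ with $\alpha\in\mathbb F_q$. In the final block, assign a unit vector $e(\pi)$ to every leaf.

Choose the vectors so that distinct labels in a block have inner product at most $\xi$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in block dimension $O(\xi^{-2}A\Delta\log q)$. We will take $\xi$ to depend only on $(\kappa,\Delta,r)$, so the dimension in Theorem 3 suffices.

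For a leaf $\pi$, let $e_{t,\ell}(\pi)$ be the vector with label $(c_1,\dots,c_{t-1},c_t(\ell))$. Let $\varsigma_k(\pi)$ be its sign in client $k$'s table, and define

$$w_{k,\pi}=\sum_{t=1}^A\frac{a_t}{\sqrt m}\sum_{\ell=1}^me_{t,\ell}(\pi)+a_{A+1}\varsigma_k(\pi)e(\pi),$$

$$g_{k,\pi}=\beta\sum_{t=1}^A\frac{a_t}{\sqrt m}\Big(\sum_{\ell\ne\ell(k)}e_{t,\ell}(\pi)-s\,e_{t,\ell(k)}(\pi)\Big).$$

Let $C_k$ be the convex hull of the points $p_{k,\pi}=Lw_{k,\pi}-g_{k,\pi}$ over all leaves that fit client $k$. Set $F_k=F_{C_k}$. This loss depends only on client $k$'s table.

Take two such leaves $\pi,\pi'$ that first differ at level $t$. We compute

$$\langle g_{k,\pi}-\mu w_{k,\pi},\ p_{k,\pi}-p_{k,\pi'}\rangle \tag{17}$$

block by block. Block $(j,\ell)$ contributes $\frac{a_j^2}m\big(1-\langle e_{j,\ell}(\pi),e_{j,\ell}(\pi')\rangle\big)$, multiplied by $\phi(-s\beta)$ if $\ell=\ell(k)$ and by $\phi(\beta)$ otherwise.

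- Levels $j<t$ contribute zero.
- At level $t$, the two words agree at $\ell(k)$, because both leaves fit client $k$. They differ in at least $m/2$ other positions. This level contributes at least $\frac12(1-\xi)\phi(\beta)a_t^2$.
- At levels $j>t$ and in the final block, all labels differ. We have $\big(s\phi(\beta)+\phi(-s\beta)\big)/m=-P$, and the final block contributes at least $-(1+\xi)Ka_{A+1}^2$. By (4), these blocks contribute at least $-(1+C_1\xi)T_t$ in total, where $C_1=1+2\phi(\beta)/P$.

By (16), expression (17) is nonnegative once $\xi$ is small enough in terms of $(\kappa,\Delta,r)$. Lemma 3 then gives $\nabla F_k(w_{k,\pi})=g_{k,\pi}$ for every leaf that fits client $k$.

At $\pi^\star$, the points $w_{k,\pi^\star}$ coincide. Also $\sum_kg_{k,\pi^\star}=0$, because every position is used equally often. The common point is therefore $w^\star$. Finally, (4) gives $\Psi(0,0)=T_0/K=B^2$, and $\langle w^\star,e(\pi^\star)\rangle=\varsigma\,a_{A+1}=\varsigma\,r^AB$. ∎
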